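# Succinct Exact Counting in a Few Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting $n$ distinct objects from a large universe exactly takes $\Omega(n\log n)$ bits in one pass, however small the counts are. We show that a few more passes remove most of this cost. Our algorithms are given an upper bound $n$, use random hash functions and succeed with high probability. The *Residual Counter* makes $r$ passes and builds a table of the exact frequency of every observed object. It works in $O(n(\gamma+\log^{(r)}n))$ bits, where $\gamma$ is the average logarithm of the frequencies. This is optimal for every $r$ if the order of the data may change between passes. On power-law data it gives constant space per object in $\log^* n$ passes. The *Generational Sketch* needs no skew: on any data set of polynomial length it finds the exact number of distinct objects in two passes and $O(n\sqrt{\log n\log\log n})$ bits. We also prove that this task requires $\Omega((n\log\log n)/r)$ bits in $r$ passes, although its two-party communication complexity is $O(n)$.

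## 1 Introduction

When frequencies follow a power law, a typical count can be written in a few bits. Most of the memory in a frequency table goes to recording which object each counter belongs to. The Log-Frequency Sketch of Talbot [2009] dispenses with these identities and counts in constant space per object. In exchange its estimates are approximate, and a constant fraction of them may miss the error bound.

In one pass some such exchange is unavoidable. A corpus on disk, however, can be read again. The obvious use of $r$ passes is to count a $1/r$ share of the objects in each, which takes $(n\log n)/r$ bits for identities. We know of no better bound in earlier work, even for finding the number of distinct objects. The difficulty is repetition. Two observations with the same short fingerprint are usually the same object, and the rare exceptions must be found without storing either.

We prove three results for data sets with at most $n$ distinct objects. Here $\log^{(r)}$ is the $r$-fold logarithm, and the model is that of Section 2.

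(i) (*Exact frequencies*) With $r$ passes, $O(n(\gamma+\log^{(r)}n))$ bits suffice to count every observed object exactly. This is optimal when the order may change between passes. On power-law data, $\Theta(\log^*n)$ passes are necessary and sufficient for constant space per object, whether or not the order is fixed.

(ii) (*Distinct objects without skew*) On any data set of length $n^{O(1)}$, two passes and $O(n\sqrt{\log n\log\log n})$ bits give the exact number of distinct objects and a minimal perfect hash function for them. One pass requires $\Omega(n\log n)$ bits.

(iii) (*Skew is necessary*) On data sets of length $n^2$, finding the exact number of distinct objects in $r$ passes requires $\Omega((n\log\log n)/r)$ bits, even in a fixed order.

Section 2 sets out the model and Section 3 discusses earlier work. Results (i), (ii) and (iii) are completed in Sections 4, 5 and 6 respectively. Section 7 lists what remains open.

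## 2 Problem Statement

A data set $D$ is a sequence of observations from a universe $U$. Object $x$ has frequency $F(x)$, and the *support* $S$ is the set of objects with $F(x)>0$. An algorithm is given a bound $n\ge|S|$, which we take to be sufficiently large. If no bound is known, one additional pass provides one within a constant factor [Kane *et al.*, 2010]. Logarithms are base 2. We set $\log^{(0)}n=n$ and $\log^{(r)}n=\max\{1,\log\log^{(r-1)}n\}$, and

$$\gamma=\frac1n\sum_{x\in S}\log(1+F(x)).$$

The data is *skewed* if, for constants $C,\alpha>0$ and every $f$, at most $Cnf^{-\alpha}$ objects have frequency at least $f$. Summing over $f=1,2,4,\dots$ then gives $\gamma=O(1)$.

We consider two tasks:

- (*Exact counting*) Build a table that returns $F(x)$ for all $x\in S$ simultaneously.
- (*Distinct counting*) Output $|S|$.

The table may answer arbitrarily for $x\notin S$. A separate filter [Bloom, 1970] of $O(n\log1/\delta)$ bits rejects such a query with probability $1-\delta$.

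Space means all working memory, including the table. The current observation and fully random hash functions are available for free. The data and its order in each pass are chosen independently of the algorithm's randomness. Our algorithms allow the order to differ between passes. By w.h.p. we mean with probability $1-O(n^{-1/2})$, and this covers both correctness and the space bound. Our lower bounds allow the same free randomness and error probability $1/3$.

### 2.1 What exact counting must cost

We use the following result of Sağlam and Tardos [2013]. Alice and Bob hold $x,y\in[4m]^m$ and must decide whether $x_i=y_i$ for some $i$. For $r\le\log^*m$, every public-coin protocol with $r$ messages and error $1/3$ has a message of $\Omega(m\log^{(r)}m)$ bits.

**Theorem 1.** *Let $|U|\ge n^2$ and $\bar\gamma\ge2$. Exact counting in $r$ passes, on data sets with $\gamma\le\bar\gamma$, requires $\Omega(n(\bar\gamma+\log^{(r)}n))$ bits if the order may change between passes. In a fixed order it requires $\Omega(n(\bar\gamma+\log^{(2r-1)}n))$ bits.*

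*Proof.* Fix a support of size $n$ and choose each frequency uniformly from $\{1,\dots,2^{\lfloor\bar\gamma\rfloor}-1\}$. The table determines these choices with probability $2/3$, so it has $\Omega(n\bar\gamma)$ bits. This also covers the case where the iterated logarithm is bounded.

For the other term take $m=\lfloor n/2\rfloor$. Give Alice the observations $(i,x_i)$ and Bob the observations $(i,y_i)$. If the player who ends one pass begins the next, they simulate $r$ passes with $r$ messages. In a fixed order they use $2r-1$. The last player looks up each of their own objects and tests whether any has frequency 2. □

The second argument uses frequencies of at most 2, so it applies to skewed data. It also applies to distinct counting, by testing whether $|S|<2m$.

### 2.2 Fingerprints

Let $h$ map objects to random bit strings and let $\ell=\lceil\log n\rceil$. A *fingerprint* is a prefix of $h(x)$. A *class* is the set of all objects of $S$ with a given fingerprint. Prefixes of length $4\ell$ are distinct on $S$ except with probability $n^{-2}$, and we assume throughout that they are.

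**Lemma 1.** *Suppose fingerprints take at least $nR$ values. Except with probability $2R/n$, at most $2n/R$ objects share a class with another object.*

*Proof.* Let $X$ be the number of colliding pairs. Its summands are pairwise independent, so $\mathrm{Var}\,X\le\mathbb E X\le n/2R$. Chebyshev's inequality gives $\Pr[X>n/R]\le2R/n$. □

We store an integer $w\ge1$ in $O(\log(1+w))$ bits. By coding differences, we store a sorted list of at most $d$ numbers from a range of size $M\ge2d$ in $O(d\log(M/d))$ bits. Lists are packed and updated by shifting. Both of our algorithms run in polynomial time, which we do not try to optimize.

## 3 Related Work

Talbot [2009] combines the approximate counters of Morris [1978] with unary codes in a Bloom filter. His space bound is proportional to the sum of the log-frequencies, essentially our $n\gamma$. Compressed maps [Talbot and Talbot, 2008] and minimal perfect hash functions [Botelho *et al.*, 2007] give small tables, but they are built from a list of the distinct objects. Counter Braids [Lu *et al.*, 2008] count on-line and need that list for decoding. Our algorithms never hold it.

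Two parties holding sets of size $n$ can test disjointness with $O(n\log^{(r)}n)$ bits in $r$ rounds [Sağlam and Tardos, 2013]. They can find the intersection with as many bits in $O(r)$ rounds [Brody *et al.*, 2014]; see also Huang *et al.* [2020]. We borrow the schedule of growing fingerprint lengths from this work. The protocols do not directly give streaming algorithms, because each party remembers its entire set. They do show that reductions from two-party communication cannot prove more than $\Omega(n/r)$ space for distinct counting with many passes.

Chakrabarti *et al.* [2014] describe a perfect hash function by a short hash and a list of colliding objects, which a prover supplies. Section 5 finds this list unaided. It uses the syndromes of set reconciliation [Minsky *et al.*, 2003; Dodis *et al.*, 2008] to identify the last few unmatched items, as Eppstein and Goodrich [2011] do. Matching each observation with the next resembles memory checking [Blum *et al.*, 1994], in its passive form without timestamps [Chakrabarti *et al.*, 2010]. Promoting survivors through generations is familiar from garbage collection [Lieberman and Hewitt, 1983]. The randomized capacities and their analysis appear to be new.

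Our lower bound applies the chain rule along the stream, in the spirit of Braverman *et al.* [2020]. Like Chakrabarti *et al.* [2010], it plays two information costs against each other on inputs where the sought event does not occur.

## 4 Exact Counting of Skewed Data

Suppose we know the total frequency of each class. In the next pass we can credit that whole total to the first object seen in the class. This guess is exactly right for almost every class, so its error is a sparse vector, and a linear sketch can recover it.

### 4.1 A sparse recovery sketch

The following is the expander decoding of Sipser and Spielman [1996] and Xu and Hassibi [2007]. We include a proof because we work modulo $q$.

**Lemma 2.** *For $d\ge2$, $M\ge2d$ and $q\ge2$ there is a random linear sketch of vectors in $\mathbb Z_q^M$ with the following property. Except with probability $O(1/d)$, every vector with at most $d$ non-zero entries can be recovered from its sketch. The sketch and the decoder use $O(d\log(M/d)\log q)$ bits.*

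*Proof.* Use $t=10\lceil2+\log(M/d)\rceil$ rows of $120d$ cells. Hash each coordinate to one cell per row, and let each cell hold the sum of its coordinates.

Fix a set of $s\le2d$ coordinates and reveal its $ts$ hash values in turn. Each repeats an earlier cell with probability at most $s/120d$. By the Chernoff bound, more than $ts/10$ do so with probability at most $(s/4d)^{ts/10}$. There are at most $(eM/s)^s$ such sets, so the total failure probability is at most $\sum_{s\le2d}(s/4d)^s=O(1/d)$. Otherwise every such set touches at least $0.9ts$ cells, and at least $0.8ts$ of these are touched only once.

To decode, find a coordinate that has the same non-zero value in more than half of its cells. Subtract that value from the coordinate, record it, and repeat. Each step reduces the number of non-zero cells, which starts at no more than $td$.

If the remaining vector has $s\le2d$ non-zero entries, then $0.8ts\le td$, so $s\le1.25d$. A step adds at most one entry, so $s\le2d$ always holds. While $s>0$, some entry is alone in at least $0.8t$ of its cells, so another step is available. The decoder therefore ends with the zero vector. The recorded vector never has more than $3d$ non-zero entries. □

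### 4.2 An exact frequency table

Set $b_r=3\ell$ and $b_{j-1}=2\lceil\log b_j\rceil$. By induction $b_1=O(\log^{(r)}n)$. If this would make $b_2<32$, use the largest number of passes for which $b_2\ge32$; then $b_1=O(1)$. In either case $b_{j-1}\le b_j/2$.

A *level-$j$ class* is a class for the first $\ell+b_j$ bits of $h$. Its *total* is the sum of its frequencies, and its *suffix* is the part of its fingerprint after bit $\ell+b_{j-1}$. A level-$(j-1)$ class is *split* if it contains more than one level-$j$ class.

After pass $j$ we hold a table $T_j$ consisting of:

- the sorted level-1 fingerprints;
- for each $2\le i\le j$, the ranks of the split level-$(i-1)$ classes, each with the sorted suffixes of its level-$i$ classes;
- the totals of the level-$j$ classes, in order.

Given $x\in S$, these lists determine the rank of its class at each level in turn, and hence its level-$j$ total.

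**The Residual Counter (Algorithm A)**
In pass 1, count the level-1 fingerprints to obtain $T_1$.

In pass $j\ge2$, let $w_c$ be the total of the level-$(j-1)$ class of rank $c$. Call $c$ *heavy* if $w_c\ge2^{b_j}$ and *light* otherwise. Sketch a vector $v$, indexed by a rank and a suffix, using Lemma 2 with

$$M=n2^{b_j},\qquad q=2^{b_j+1},\qquad d=d_j=\lceil2n/b_j^2\rceil.$$

Process an observation with rank $c$ and suffix $u$ as follows:

(i) If $c$ is heavy, increment an explicit counter for $(c,u)$.

(ii) If $c$ is light, add 1 to $v_{c,u}$. If this is the first observation of $c$ in the pass, also subtract $w_c$ from $v_{c,u}$.

At the end of the pass, decode $v$ and form $T_j$. Discard $v$, the explicit counters and the old totals.

**Theorem 2.** *For every $r\ge1$, w.h.p. **Algorithm A** solves exact counting and distinct counting in at most $r$ passes and $O(n(\gamma+\log^{(r)}n))$ bits. Its table is also a minimal perfect hash function for $S$.*

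*Proof.* Assume $T_{j-1}$ is correct. Consider a light class $c$ whose first observation in pass $j$ has suffix $u_c$. Write $F(c,u)$ for the total of the objects in $c$ with suffix $u$. At the end of the pass,

$$v_{c,u}=F(c,u)-w_c\cdot\mathbf 1[u=u_c].\tag{1}$$

If $c$ is not split, all these entries vanish. If it is split, the non-zero entries correspond exactly to its level-$j$ classes. Only the entry at $u_c$ is negative, and adding $w_c$ to it gives its total. The positive entries are already totals. Every entry has magnitude below $2^{b_j}$, so its residue modulo $q$ determines it.

Since $2^{b_{j-1}}\ge b_j^2$, Lemma 1 shows that at most $d_j$ objects share a level-$(j-1)$ class, except with probability $O(b_j^2/n)$. So $v$ has at most $d_j$ non-zero entries, and Lemma 2 recovers it. Together with the explicit counters, this determines $T_j$. The failure probabilities sum to $O(\log^2n/n)$. The level-$r$ classes are single objects, so their totals are the frequencies, their number is $|S|$ and their ranks form a minimal perfect hash function.

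We now count bits. The sketch takes $O(d_jb_j^2)=O(n)$, as do the flags recording which classes have been seen in the pass. The function $\log(1+w)$ is subadditive, so the totals at any level take $O(n\gamma)$ bits. For the same reason there are at most $n\gamma/b_j$ heavy classes. They contain at most $n\gamma/b_j+d_j$ level-$j$ classes, so the explicit counters and their suffixes take $O(n\gamma+n)$ bits.

The level-1 fingerprints take $O(nb_1)$ bits. The list for level $i$ has at most $d_i$ suffixes and $d_i$ ranks, and takes $O(d_ib_i)=O(n/b_i)$ bits. These sum to $O(n)$ because the $b_i$ grow geometrically. □

With Theorem 1 this proves result (i). In particular, on skewed data a second pass reduces the cost from $\Theta(\log n)$ to $O(\log\log n)$ bits per object.

## 5 Distinct Counting of Arbitrary Data

Algorithm A needs the class totals in order to cancel repeated observations. Without skew these may take $\Theta(\log n)$ bits each. We now find the colliding objects without counting anything per class.

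### 5.1 Tickets

Fix one short fingerprint length. The *name* of an object is the first $4\ell$ bits of $h(x)$ followed by a 1. It has length $\lambda=4\ell+1$ and determines the class.

Each observation in the first pass *opens a ticket* bearing its name. The next observation of the same class, in either pass, *closes* that ticket. The second pass opens no tickets. Thus each class has at most one open ticket, and none is open at the end. A ticket is *bad* if the names that open and close it differ.

Let $E$ be the set of names that open or close a bad ticket. In a class with several objects, each object is at some point adjacent to a different one in that class's sequence of observations. So $E$ consists exactly of the names of objects that share a class. The list of fingerprints and the set $E$ therefore give $|S|$. Ranking the unshared fingerprints and then the names in $E$ gives a minimal perfect hash function.

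We cannot add all opening and closing names into one checksum, since the bad tickets $x\to y$ and $y\to x$ would cancel. Instead we group tickets into *chunks*, with at most one ticket per class in each. A chunk stores only a syndrome, for which we use the following standard property of BCH codes [Dodis *et al.*, 2008].

For a set $A$ of non-zero elements of $\mathrm{GF}(2^\lambda)$, the sums $\sum_{y\in A}y^{2i-1}$ for $1\le i\le t$ take $t\lambda$ bits. They can be updated when an element is toggled in or out of $A$. If $|A|\le t$ they determine $A$, which the Berlekamp–Massey algorithm and a search for roots recover in $O(t\lambda)$ bits.

A chunk can be decoded once few of its tickets remain open. If this threshold were fixed, the data could leave every chunk just above it, and the syndromes would cost $\Omega(\lambda)$ bits per open ticket. We draw the threshold from a memoryless distribution, so that a surviving chunk is unlikely to be near its threshold.

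### 5.2 Chunks with random capacities

Let $N\ge n$ be a known bound on the length of $D$, and set

$$G=\lceil\log N\rceil+1,\qquad\eta=\sqrt{\frac{\log G}{\log n}},\qquad k=1+\left\lceil\frac{\ln(G/\eta)}{\eta}\right\rceil.$$

We aim for $O(\eta n\log n)$ bits. If $\eta$ exceeds a small constant, storing all names achieves this, so assume it does not.

Let $B$ be the largest power of two not exceeding $n/G^4$, and let $d_0=B2^{-k}$. Since $\eta^2\ge1/G$, we have

$$\log(n/d_0)=O(k+\log G)=O(\eta\log n)\le\tfrac14\log n.\tag{2}$$

Use fingerprints of $\ell+\lceil\log(2n/d_0)\rceil$ bits. By Lemma 1, w.h.p. $|E|\le d_0$.

A *random capacity* is $B2^{-j}$, where $j$ is distributed as

$$\Pr[j=i]=\eta(1-\eta)^{i-1}\quad(1\le i<k),\qquad\Pr[j=k]=(1-\eta)^{k-1}\le\eta/G.$$

Every capacity lies between $d_0$ and $B/2$.

**The Generational Sketch (Algorithm B)**
Keep buffers $0,\dots,G-1$, which store the names of their tickets explicitly. Keep a directory of the fingerprints seen, each pointing to the buffer or chunk that holds its open ticket. Process an observation with name $y$ as follows:

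(i) If its class has an open ticket in a buffer, remove that ticket. If the two names differ, add both to $E$.

(ii) If its class has an open ticket in a chunk $C$, toggle $y$ in the syndrome of $C$ and decrement the counter of $C$. If the counter reaches the capacity $d_C$, *dissolve* $C$.

(iii) In the first pass, open a ticket named $y$ in buffer 0.

Whenever buffer $g$ holds $B$ tickets, *seal* them into a chunk $C$ of generation $g$. Draw an independent random capacity $d_C$, store the syndrome of the $B$ names with $t=2d_C$, set the counter to $B$ and empty the buffer.

To dissolve a chunk of generation $g$, decode its syndrome and group the names by class. If a class has two names, add both to $E$. If it has one, move that ticket to buffer $g+1$. Then discard the chunk.

A chunk passes on at most half of its tickets, so at most $N2^{-g}$ tickets ever enter buffer $g$. Hence $G$ buffers suffice.

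**Lemma 3.** *Fix $h$ with $|E|\le d_0$. W.h.p., after every observation the capacities of the undissolved chunks sum to at most $4\eta n$.*

*Proof.* With $h$ fixed, the opening and closing time of every ticket is fixed. Fix a time $t$ and consider the chunks sealed by then, in order of creation. Let $s_C$ be the number of the $B$ tickets of $C$ that are open at time $t$, wherever they are then held. This number is determined by the capacities drawn before $d_C$.

Chunk $C$ is undissolved at time $t$ exactly when $d_C<s_C$. At most $n$ tickets are open, and a ticket enters at most one chunk per generation. Therefore

$$\sum_Cs_C\mathbf 1[d_C<s_C]\le n,\qquad\sum_Cs_C\le Gn.\tag{3}$$

Let $d$ be a random capacity and fix $s$. For each $i<k$ with $B2^{-i}<s$, the geometric distribution gives $\Pr[j=i]\le\eta\Pr[d<s]$. These values $B2^{-i}$ sum to at most $2s$. Adding the case $j=k$,

$$\mathbb E\big[d\,\mathbf 1[d<s]\big]\le2\eta s\Pr[d<s]+\eta s/G.$$

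It follows that

$$Y_C=(d_C-2\eta s_C)\mathbf 1[d_C<s_C]-\eta s_C/G$$

has conditional mean at most 0 given the earlier capacities. It lies in an interval of length $2s_C$. By Hoeffding's lemma, the partial products of $\exp(\theta Y_C-\theta^2s_C^2/2)$ form a supermartingale for every $\theta>0$. By (3), $\sum_Cs_C^2\le BGn$ always holds. Taking $\theta=\eta/BG$,

$$\Pr\Big[\sum_CY_C\ge\eta n\Big]\le\exp\Big(-\frac{\eta^2n}{2BG}\Big)\le e^{-G^2/2}.$$

Outside this event, (3) bounds the undissolved capacity by $\eta n+2\eta n+\eta n$. A union bound over the at most $2N\le2^G$ times completes the proof. □

**Theorem 3.** *On any data set of length at most $N$, where $N\ge n$ is known, two passes and $O(n\sqrt{\log n\log\log N})$ bits suffice w.h.p. to compute $|S|$ and a minimal perfect hash function for $S$.*

*Proof.* We run **Algorithm B**. The tickets of a chunk belong to different classes. A ticket therefore contributes one name to the chunk's set if it is open, two if it was closed by a different name, and none otherwise. At dissolution the set has at most $d_C+|E|\le2d_C$ names, so it is decoded correctly. Every chunk is dissolved by the end of the second pass, since all tickets close. Thus every bad ticket is found, and the algorithm computes $E$.

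By Lemma 3 the chunks take $O(\eta n\lambda)$ bits. Each undissolved chunk holds more than $d_0$ open tickets, so there are at most $n/d_0$ of them. Reusing chunk identifiers, a pointer takes $O(\log(n/d_0))$ bits. By (2) the directory takes $O(\eta n\log n)$ bits. The buffers, the set $E$ and the workspace for one observation take $O(GB\lambda)=O(n)$ bits. Finally, $\eta\log n=\sqrt{\log n\log G}$. □

For distinct counting with $N=n^{O(1)}$ we can also hash the objects into $P\le\log n$ parts and spend two passes on each. This divides the space by $P$. Constant space per object is therefore attainable, without any skew, in $O(\sqrt{\log n\log\log n})$ passes.

## 6 A Lower Bound without Skew

The output of distinct counting is a single number, so it is not obvious that large frequencies should cost anything. We show that they do.

**Theorem 4.** *There are constants $c,\gamma_0>0$ such that the following holds for $\gamma_0\le\bar\gamma\le\log n$ and $|U|\ge n^2$. Suppose an algorithm with $s$ bits of memory and $r$ passes in a fixed order solves distinct counting, with error at most $1/3$, on all data sets whose frequencies are below $2^{\bar\gamma}$. Then $rs\ge c\,n\log\bar\gamma$.*

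Taking $\bar\gamma=\log n$ gives result (iii). The idea is that a small memory cannot record when each object stopped appearing. Nor can it retain the names of the many objects that stop together. It will therefore sometimes mistake a new object for the continuation of an old one.

### 6.1 The hard data

Let $m=\lfloor n/2\rfloor$, $T=\lfloor\sqrt{\bar\gamma}\rfloor$ and $K=\lfloor2^{\bar\gamma/2}\rfloor$. Choose independent uniform *keys* $z_1,\dots,z_m\in[n]$. The data consists of $K$ *blocks*, independent given $z$. A block has $T$ *rounds*, and a round lists objects in increasing order of their first coordinate. Each block is plain or marked with equal probability:

- (*Plain*) Choose independent uniform stopping times $\tau_i\in[T]$. The object $(i,z_i)$ appears in rounds $1,\dots,\tau_i$.
- (*Marked*) Choose a uniform $i\in[m]$ and draw a plain block conditioned on $\tau_i<T$. Choose uniform $y\in[n]$ and $\tau'\in\{\tau_i+1,\dots,T\}$. Add the object $(i,y)$ to rounds $\tau_i+1,\dots,\tau'$.

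Frequencies are at most $KT<2^{\bar\gamma}$, and $|S|\le m+K\le n$. Since $K\le\sqrt n$, with probability $1-o(1)$ the added objects are all new and distinct. In that case $|S|-m$ is the number of marked blocks.

Run a constant number of copies of the algorithm and fix their randomness. This gives a deterministic algorithm with error at most $0.01$ on this distribution. We again call its memory $s$, and we tell it the current pass, block and round for free. Suppose for a contradiction that

$$rs\le(m\log T)/64.\tag{4}$$

### 6.2 One block

Fix a block. Let $\pi$ record the memory at its start and end in every pass, a total of $2rs$ bits. Say that $\pi$ *accepts* a possible content of the block if, in each pass, that content takes the recorded start state to the recorded end state. Let $L_0(z,\pi)$ be the probability that $\pi$ accepts a fresh plain block with keys $z$. Define $L_1(z,\pi)$ likewise for a marked block.

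The event that a given $\pi$ occurs is the intersection of two events: $\pi$ accepts the block, and the remaining data is consistent with $\pi$. These are independent given $z$. So $L_1/L_0$ is the likelihood ratio of $(z,\pi)$ between a marked and a plain block. Moreover, given $(z,\pi)$, the stopping times of a plain block are uniform among those that $\pi$ accepts.

**Lemma 4.** *Let $\delta=T^{-T}$ with $T$ sufficiently large. Given that the block is plain, $\Pr[L_1/L_0\ge\delta/4]\ge1/3$.*

*Proof.* We condition throughout on the block being plain. Reveal $\tau$ by a sequence of *decisions*. For $a=1,\dots,T-1$, and for each $i$ with $\tau_i\ge a$ in decreasing order, decide whether $\tau_i=a$. The prior probability of "yes" is $p_a=1/(T-a+1)$. Let $q$ denote its probability given $z$, $\pi$ and the earlier decisions. By the chain rule,

$$\mathbb E\sum_{\text{decisions}}\mathrm{KL}(q\,\|\,p_a)=I(\tau;\pi\mid z)\le2rs.\tag{5}$$

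Suppose $\tau_i=a<T$. Let $\omega$ be the decisions preceding the "yes" for $i$, and let $q_i$ be the value of $q$ at that "yes". Keep $\omega$ and redraw from the prior all later decisions for indices other than $i$. Define two acceptance probabilities for the resulting block:

- $W_i(\bot)$, when index $i$ stops at round $a$;
- $W_i(y)$, when $(i,y)$ is added from round $a+1$ to a uniform round in $\{a+1,\dots,T\}$.

The actual block is accepted, so $W_i(\bot)>0$. By Bayes' rule,

$$q_i=\frac{p_aW_i(\bot)}{p_aW_i(\bot)+(1-p_a)W_i(z_i)}.\tag{6}$$

Let $Y_i=\{y:W_i(y)\ge W_i(\bot)/T\}$ and $\rho_i=\mathbb E_yW_i(y)/W_i(\bot)$ for uniform $y\in[n]$. When $\tau_i=T$, put $Y_i=\emptyset$ and $\rho_i=0$. From now on $i$ is uniform in $[m]$.

*Step 1: $\Pr[z_i\in Y_i]\ge3/4$.* If $a\le T-\sqrt T$ and $q\ge1/2$, then

$$\mathrm{KL}(q\,\|\,p_a)\ge q\log(1/p_a)-1\ge\tfrac14q\log T.$$

A decision is answered "yes" with conditional probability $q$. So by (4) and (5), the expected number of indices with $\tau_i\le T-\sqrt T$ and $q_i\ge1/2$ is at most $8rs/\log T\le m/8$. Also $\Pr[\tau_i>T-\sqrt T]\le1/8$. In all other cases $q_i<1/2$, and (6) gives $W_i(z_i)\ge p_aW_i(\bot)\ge W_i(\bot)/T$.

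*Step 2: $\Pr[\rho_i\ge\delta]\ge1/2$.* Let $\sigma_a$ record the memory after round $a$ in each of the $r$ passes. Let $H_i=\{j>i:\tau_j=\tau_i\}$ and

$$V_i=\big(\tau,\ \pi,\ \sigma_{\tau_i},\ (z_j)_{j\notin H_i\cup\{i\}}\big).$$

The function $W_i$ is determined by $V_i$. Indeed, it is computed by running the rounds after $\tau_i$ from the states $\sigma_{\tau_i}$. The indices in $H_i$ have already stopped in $\omega$, so their keys do not occur in those rounds. The key $z_i$ is replaced by the argument of $W_i$. Hence $V_i$ also determines $Y_i$.

The keys are independent of each other and of $\tau$. Fix $\tau$ and $a$, and apply the chain rule to the keys with $\tau_j=a$, in increasing order of $j$, conditioning on all other keys. The resulting terms sum to at most $H(\pi,\sigma_a\mid\tau)\le3rs$. Summing over $a$ and averaging over $\tau$ gives

$$\frac1m\sum_{j=1}^mI(z_j;V_j)\le J:=\frac{3rsT}{m}.$$

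Put $\epsilon=2^{-4(J+1)}$ and consider the event that $z_j\in Y_j$ and $|Y_j|\le\epsilon n$. If $z_j$ were independent of $V_j$, it would have probability at most $\epsilon$. By data processing, its true probability is at most $(I(z_j;V_j)+1)/\log(1/\epsilon)$. The average of this bound over $j$ is at most $1/4$.

With Step 1, we get $|Y_i|>\epsilon n$ with probability at least $1/2$. In that case $\rho_i\ge\epsilon/T$. By (4), $J\le\frac3{64}T\log T$, so $\epsilon/T\ge\delta$.

*Step 3: averaging.* For each $j$, let $P_j(\omega)$ be the prior probability that the decisions $\omega$ occur and are immediately followed by the "yes" for $j$. Write $W_{j,\omega}$ for the corresponding function $W_j$. A marked block conditions on an event of probability $(T-1)/T$, so

$$L_1\ge\frac1m\sum_j\sum_\omega P_j(\omega)\,\mathbb E_yW_{j,\omega}(y).$$

Given $(z,\pi)$, the same decisions have probability $P_j(\omega)W_{j,\omega}(\bot)/L_0$. Dividing by $L_0$ therefore gives

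$$L_1/L_0\ge\mathbb E[\rho_i\mid z,\pi].$$

By Step 2, with probability at least $1/3$ over $(z,\pi)$ we have $\Pr[\rho_i\ge\delta\mid z,\pi]\ge1/4$. The lemma follows. □

### 6.3 All blocks

*Proof of Theorem 4.* Call a block *doubtful* if $\delta/4\le L_1/L_0\le12$. Given that the block is plain, $L_1/L_0$ has mean at most 1, so it exceeds 12 with probability at most $1/12$. By Lemma 4, each block is doubtful with probability at least $\frac12(\frac13-\frac1{12})=\frac18$. Hence with probability at least $1/16$, at least $K/16$ blocks are doubtful.

Condition on $z$ and on the memory at every block boundary in every pass. This fixes the output and the set of doubtful blocks. The conditioning is an intersection of one acceptance event per block, so the blocks remain independent. Each is marked with probability $L_1/(L_0+L_1)$. For a doubtful block, the indicator of being marked has variance at least $\delta/16$.

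A sum of independent indicators with total variance $V$ takes any given value with probability $O(V^{-1/2})$. This follows by Fourier inversion, as its characteristic function has modulus at most $e^{-V(1-\cos\theta)}$. When $K/16$ blocks are doubtful, $V\ge\delta K/256$. This tends to infinity with $\bar\gamma$, because $\log(1/\delta)\le\sqrt{\bar\gamma}\log\bar\gamma$ and $\log K\ge\bar\gamma/2-1$.

For $\gamma_0$ large enough, the output thus differs from $|S|$ with probability at least $1/20$. This contradicts the error bound of $0.01$. So (4) is false, and $rs=\Omega(n\log\bar\gamma)$. □

## 7 Conclusions

Skewed data can be counted exactly in constant space per object, and $\Theta(\log^*n)$ passes are the price of doing so. For arbitrary data of polynomial length, a second pass reduces the cost of distinct counting from $\Theta(\log n)$ to $O(\sqrt{\log n\log\log n})$ bits per object. No constant number of passes reduces it to a constant.

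Two gaps remain. For distinct counting in a constant number $r\ge2$ of passes, we have not determined where the cost per object lies between $\log\log n$ and $\sqrt{\log n\log\log n}$. For exact counting in a fixed order, our upper and lower bounds differ by a factor of two in the number of passes. We also leave open whether these space bounds can be met with the constant time per observation of the Log-Frequency Sketch.
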